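# Finite Sample Smeariness on Great Subspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data on a sphere $\mathbb S^k$ are also data on every larger sphere $\mathbb S^m$, with the same mutual distances. We ask whether finite sample smeariness (FSS) of their Fréchet mean depends on the sphere in which they are averaged. It does. A distribution whose mean is unique in $\mathbb S^m$ is never smeary in $\mathbb S^k$, yet it can be smeary in $\mathbb S^m$. We give a necessary and sufficient condition for this, without assuming symmetry or regularity, and show that the modulation never grows faster than $\sqrt n$. For rotationally symmetric distributions with power law mass near the antipode we find its exact asymptotics. In particular, a Fisher distribution of critical concentration has modulation of order $\log n$ for $k=2$, $\sqrt n/\log n$ for $k=3$ and $\sqrt n$ for $k\ge4$. We also determine all distributions on subspheres with FSS of Type II. It occurs, with arbitrary size, in every $\mathbb S^m$.

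## 1 Introduction

Sample Fréchet means on manifolds usually obey a central limit theorem with rate $n^{-1/2}$ (Bhattacharya and Patrangenaru, 2005). On circles and spheres the rate can be slower, which is called *smeariness* (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019; Eltzner, 2022; Pal, 2026b). Even at the usual rate, their variance can exceed its Euclidean value by a large factor, the *modulation*. This is *finite sample smeariness* (Hundrieser et al., 2020). It is of Type I if the excess persists in the limit and of Type II if it disappears. Eltzner et al. (2021) established Type I for nonsmeary rotationally symmetric distributions on $\mathbb S^m$, $m\geq 2$, and conjectured it whenever the convex closure of the support has positive volume. Pal (2026a) proved it for absolutely continuous distributions with positive definite Hessian, under support and moment conditions.

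Here we study the distributions that this conjecture leaves out, namely those on a great subsphere. In a Euclidean space, the mean of data in a subspace ignores the surrounding dimensions. On a sphere, sample means can leave the subsphere while the population mean stays in it. We determine when this causes smeariness (Theorem 10), the resulting rates under rotational symmetry (Theorem 11), and when Type II occurs (Theorem 13). A singular Hessian turns out to be compatible with Type II, with Type I and with smeariness.

The closest earlier work is the three-point distribution on a geodesic for which Tran et al. (2021) showed that the Hessian vanishes in a normal direction. On spheres, Theorem 11 supplies its rate, which is $n^{-1/4}$. The limit theorems of Eltzner and Huckemann (2019) and Nakabayashi (2026) are driven by the fluctuation of the gradient at the mean, which here has no normal component. Our methods borrow two ideas from elsewhere. Exp-concave losses have excess risk of order $1/n$ (Koren and Levy, 2015). A degenerate score can lead to a boundary problem with a half-normal limit (Chernoff, 1954; Rotnitzky et al., 2000).

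## 2 Fréchet Means of Data on Subspheres

Let $1\le k<m$, let $\mathbb S^k=\mathbb S^m\cap(\mathbb R^{k+1}\times\{0\})$, and let $d(x,y)=\arccos(x^Ty)$. For independent copies $X_1,\dots,X_n$ of $X$, write $P$ and $P_n$ for population and sample averages. The Fréchet functions are
$$F(p)=P\,d(p,\cdot)^2,\qquad F_n(p)=P_n\,d(p,\cdot)^2,\qquad p\in\mathbb S^m .$$

**Assumptions 1.**

1. $X$ takes values in $\mathbb S^k$ and its support spans $\mathbb R^{k+1}$. Thus the least eigenvalue $\lambda$ of $\mathbb E[XX^T]$ on $\mathbb R^{k+1}$ is positive.
2. $F$ has a unique minimizer $\mu$ on $\mathbb S^m$.
3. $\hat\mu_n$ is drawn uniformly from the minimizers of $F_n$ on $\mathbb S^m$.

All asymptotic statements below hold for any measurable selection.

**Definition 2** (Eltzner et al., 2021). Put $V=F(\mu)$ and $\hat d=d(\hat\mu_n,\mu)$. The *modulation* is $\mathfrak m_n=n\mathbb E[\hat d^2]/V$. Then $X$ is *smeary* if $\sup_n\mathfrak m_n=\infty$, and *finite sample smeary* if $1<\sup_n\mathfrak m_n<\infty$. FSS is of *Type I* if $\lim\mathfrak m_n>1$ and of *Type II* if $\lim\mathfrak m_n=1$.

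Reflection in $\mathbb R^{k+1}$ preserves $F$, so $\mu\in\mathbb S^k$. Identify $\mu^\perp\cap\mathbb R^{k+1}$ with $\mathbb R^k$ and write
$$X=\cos\theta\,\mu+\sin\theta\,U,\qquad t=\pi-\theta,\qquad Y=\theta U,\qquad \tau=\mathbb E[\theta\cot\theta],$$
where $\theta\in[0,\pi]$ and $U\in\mathbb S^{k-1}$. Here $\theta\cot\theta$ is $1$ at $0$ and $-\infty$ at $\pi$. Let $\bar Y$ be the sample average of $Y$.

A point $p\in\mathbb S^m$ has a component $1-s$ along $\mu$, a component $v\in\mathbb R^k$, and a normal component of length $y$. The direction of the last is irrelevant, so we identify $p$ with $(1-s,v,y)$ and put
$$r=\sin d(p,\mu)=\sqrt{|v|^2+y^2}=\sqrt{2s-s^2}.$$
The pair $(s,v)$ ranges over the ball $(1-s)^2+|v|^2\le1$, whose boundary is $\mathbb S^k$. With $h=\arccos^2$,
$$\ell_{s,v}:=d(p,X)^2-\theta^2=h\big((1-s)\cos\theta+\sin\theta\,v^TU\big)-\theta^2 .$$
The function $h$ is smooth on $(-1,1]$, with $h'(\cos\alpha)=-2\alpha/\sin\alpha$ and $h''(\cos\alpha)=2(1-\alpha\cot\alpha)/\sin^2\alpha$. Since $1-\alpha\cot\alpha\ge\alpha^2/3$, we have
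$$h'\le-2,\qquad h''\ge h'^2/6,\qquad h''(x)\asymp(1+x)^{-3/2},\qquad |h^{(j)}(x)|\le C(1+x)^{1/2-j}\tag{1}$$
for $j=1,2,3$. In particular, $F$ and $F_n$ are convex in $(s,v)$.

Positive constants $c,C$ may depend on the law of $X$ and on the parameters $q,\varepsilon$ below, but not on $n$ or $p$.

**Lemma 3.** *Under Assumption 1.1, a point $\mu\in\mathbb S^k$ is the unique mean in $\mathbb S^m$ if and only if $\tau\ge0$ and $\mathbb E[Y]=0$. In that case $\mathbb E[1/t]<\infty$ and*
$$P\ell_{s,v}\ \ge\ 2\tau s+\tfrac1{24}P\ell_{s,v}^2\ \ge\ 2\tau s+\tfrac\lambda6(s^2+|v|^2).\tag{2}$$

*Proof.* Let $\mu$ be a mean. As $s\downarrow0$, $\ell_{s,0}/s$ decreases to $2\theta\cot\theta$, so $\tau\ge0$. This forces $\mathbb E[1/t]<\infty$. Hence $F$ is differentiable at $\mu$, and its gradient $-2\mathbb E[Y]$ vanishes.

Conversely, $e^{-h/6}$ is concave by (1). Its tangent at $\cos\theta$ gives $e^{-\ell_{s,v}/6}\le1-(s\theta\cot\theta-v^TY)/3$. Since $e^{-x}\ge1-x+x^2/4$ for $x\le2$,
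$$\ell_{s,v}\ge2s\theta\cot\theta-2v^TY+\ell_{s,v}^2/24 .$$
Take expectations and use $|\ell_{s,v}|\ge2|(p-\mu)^TX|$. This gives (2), and hence uniqueness. ∎

## 3 How Large Can the Modulation Become?

We use a standard maximal inequality. Let $\mathcal G$ consist of functions $\varphi(p^TX)g_1(X)+g_2(X)$ indexed by $p$, where $g_1,g_2$ are fixed and $\varphi$ is continuous and monotone. If $|g|\le g^*$ for all $g\in\mathcal G$, then for every $q\ge2$
$$\Big\|\sup_{g\in\mathcal G}|(P_n-P)g|\Big\|_q\le C_{q,k}\Big(\frac{\|g^*\|_2}{\sqrt n}+\frac{\|g^*\|_\infty}{n}\Big).\tag{3}$$
Indeed, $\mathcal G$ is a VC-subgraph class by van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18), and (3) follows from their Theorems 2.6.7 and 2.14.1 and Proposition A.1.6.

Write $\hat s,\hat v,\hat y$ for the coordinates of $\hat\mu_n$. The next two lemmas also hold, with the same proofs, for sample means computed in $\mathbb S^k$.

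**Lemma 4.** *For every $q$, $\ \|\tau\hat s+\hat s^2+|\hat v|^2\|_q\le C/n$, where $C$ depends only on $q,k,\lambda$.*

*Proof.* By (1), $|h(x)-h(x_0)|\le C|x-x_0|/\sqrt{1+x_0}$. Since $1+(1-s)\cos\theta\ge\frac12\sin^2\theta$, this gives $|\ell_{s,v}-\ell_{s,0}|\le C|v|$.

Let $\delta\ge1/n$ and $B_\delta=\{(s,v):P\ell_{s,v}\le\delta\}$. On $B_\delta$, (2) yields $|v|\le C\sqrt\delta$ and then $\|\ell_{s,0}\|_2\le C\sqrt\delta$. Moreover, $|\ell_{s,0}|$ is nondecreasing in $s$. If $s^*$ is the largest $s$ occurring in $B_\delta$, then $g^*=\min(\pi^2,|\ell_{s^*,0}|+C\sqrt\delta)$ is an envelope with $\|g^*\|_2\le C\sqrt\delta$.

If $(\hat s,\hat v)\notin B_\delta$, then by convexity the segment joining it to $(0,0)$ contains a point with $P\ell=\delta$ and $P_n\ell\le0$. By (3), this has probability at most $C(n\delta)^{-q/2}$. As $q$ is arbitrary, (2) gives the claim. ∎

Define the positive definite matrix $A$ and the number $\mathfrak m^\circ$ by
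$$A=\tau I+\mathbb E[(1-\theta\cot\theta)UU^T],\qquad \mathfrak m^\circ=\mathbb E|A^{-1}Y|^2/V .$$
We have $I-A=\mathbb E[(1-\theta\cot\theta)(I-UU^T)]$. Hence $\mathfrak m^\circ=1$ for $k=1$, and $\mathfrak m^\circ>1$ for $k\ge2$.

**Lemma 5.** *If $\hat d=O_P(n^{-1/2})$, then $\hat v=A^{-1}\bar Y+o_P(n^{-1/2})$ and $\tau\hat y^2=o_P(1/n)$.*

*Proof.* For $z=(z',z'')\in\mathbb R^k\times\mathbb R^{m-k}$,
$$d(\exp_\mu z,X)^2=\theta^2-2Y^Tz'+\theta\cot\theta\,|z|^2+(1-\theta\cot\theta)(U^Tz')^2+|z|^2\omega(z,X),$$
where $\omega\to0$ as $z\to0$. Also $|\omega|\le C/t$. For $|z|\le t/2$ this holds because the Hessian of $d(\cdot,X)^2$ is $O(1/t)$, and otherwise because $d(\cdot,X)^2$ is Lipschitz. Dominated convergence and the law of large numbers give, uniformly for $|z|\le K/\sqrt n$,
$$F_n(\exp_\mu z)-F_n(\mu)=-2\bar Y^Tz'+z'^TAz'+\tau|z''|^2+o_P(1/n).$$
Now compare the minimizer with $z=(A^{-1}\bar Y,0)$. ∎

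**Theorem 6.** *Under Assumptions 1 the following hold.*

1. *$\mathfrak m_n\le CV^{-1}\min(\sqrt n,1/\tau)$, where $C$ depends only on $k$ and $\lambda$.*
2. *The modulation of means computed in $\mathbb S^k$ converges to $\mathfrak m^\circ$.*
3. *If $\tau>0$, then also $\mathfrak m_n\to\mathfrak m^\circ$.*

*Proof.* Since $\hat d^2\le\pi^2\hat s/2$, the first claim follows from Lemma 4. That lemma also bounds $\sqrt n\hat d$ in every $L^q$ if $\tau>0$. It does so for means computed in $\mathbb S^k$ as well, because $2s=s^2+|v|^2$ there. Lemma 5 and uniform integrability give the limits. ∎

## 4 Smeariness Caused by the Ambient Sphere

It remains to treat $\tau=0$, which we assume in the three lemmas of this section. The Hessian then vanishes in all normal directions. For $y>0$ put
$$\chi_p=\tfrac12\partial_s\ell_{s,v}=-\tfrac12\cos\theta\;h'(p^TX),\qquad T(s,v)=P\chi_p,\qquad T_n(s,v)=P_n\chi_p .$$
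Since $\hat s$ minimizes the convex function $s\mapsto P_n\ell_{s,\hat v}$,
$$T_n(s,\hat v)>0\ \Rightarrow\ \hat s<s,\qquad\quad T_n(s,\hat v)<0\ \Rightarrow\ \hat s>s.\tag{4}$$
For fixed $v$ and $s\le1$, $y$ increases with $s$. As $\hat s\to0$ in probability, (4) also locates $\hat y$.

Let $\mathcal C_\varepsilon=\{p:0<s\le\frac12,\ y\ge\varepsilon r\}$ and $w=t+r$. Define
$$R(r)=T(s,0),\qquad G(r)=\partial_vT(s,0),\qquad S(r)=\mathbb E[w^{-2}]^{1/2}\ge c .$$
Put $D=|p+X|$, so that $D^2=2(1+p^TX)$. On $\mathcal C_\varepsilon$ we have $\max(\varepsilon r,\,2t/\pi-Cr)\le D\le t+Cr$. With (1), this gives
$$D\asymp w,\qquad|\partial_v^j\chi_p|\le Cw^{-1-j}\quad(j=0,1,2).\tag{5}$$
The formula for $h'$ also shows that
$$-\tfrac12h'(p^TX)=\frac{\pi-2\arcsin(D/2)}{D\sqrt{1-D^2/4}}=\frac\pi D+\phi(D),\qquad\phi\text{ Lipschitz on }(0,2].\tag{6}$$

**Lemma 7.** *Let $\tilde D=(|tU+v|^2+y^2)^{1/2}$. Uniformly on $\mathcal C_\varepsilon$:*

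- (a) $R(r)\asymp r^2\,\mathbb E[t^{-1}w^{-2}]$.
- (b) $|T(s,v)-R(r)|\le C|v|S(r)^2$ and $|T(s,v)-R(r)-G(r)^Tv|\le C|v|^2r^{-2}R(r)$.
- (c) $T(s,v)=\pi\,\mathbb E[1/t-1/\tilde D]+O(r)$.
- (d) $G(r)=\pi\,\mathbb E[w^{-2}U]+O(1+R(r)/r)$.

*Proof.* (a) We have $R(0+)=\tau=0$ and
$$\frac{dR}{ds}=\tfrac12\mathbb E\big[\cos^2\theta\;h''((1-s)\cos\theta)\big]\asymp\mathbb E[w^{-3}].\tag{7}$$
The factor $\cos^2\theta$ can be dropped because it is bounded below for $t\le1$ and has positive mean. Now use $ds\asymp r\,dr$ and $\int_0^r\rho(t+\rho)^{-3}d\rho=r^2/(2tw^2)$.

(b) Apply Taylor's formula and (5), noting that $r^2\mathbb E[w^{-3}]\le CR(r)$ by (a).

(c) Let $D_0=|\mu+X|=2\sin(t/2)$. By (6),
$$\chi_p-\theta\cot\theta=\pi\cos t\,(1/D_0-1/D)+O(r).$$
Furthermore,
$$D^2-D_0^2=2s\cos t+2\sin t\,v^TU=\tilde D^2-t^2+O(rw^3),\qquad|\tilde D^2-t^2|\le2rw .$$
Since $\tilde D\asymp w$, each of $\cos t$, $t/D_0$ and $\tilde D/D$ is $1+O(w^2)$. Hence
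$$\cos t\,\frac{D^2-D_0^2}{D_0D(D_0+D)}=\frac{\tilde D^2-t^2+O(rw^3)}{t\tilde D(t+\tilde D)}=\frac1t-\frac1{\tilde D}+O\Big(\frac rt\Big).$$
Take expectations, using $\tau=0$ and $\mathbb E[1/t]<\infty$.

(d) At $v=0$ we have $G=\frac12\mathbb E[\cos t\sin t\,h''(p^TX)U]$, and (6) gives $h''=2\pi D^{-3}+O(D^{-1})$. The factor multiplying $U$ is therefore $\pi t(t^2+r^2)^{-3/2}+O(1)=\pi w^{-2}+O(1+rw^{-3})$. ∎

**Lemma 8.** *Let $\Delta_n=\sqrt n(T_n-T)$, and let $p\in\mathcal C_\varepsilon$ have $r\ge\varepsilon n^{-1/2}$.*

- (a) *The supremum of $|\Delta_n(p')|$ over $p'\in\mathcal C_\varepsilon$ with $r'\ge r$ has $L^q$ norm at most $CS(r)$.*
- (b) *For $\eta\le\varepsilon/2$, the supremum of $|\Delta_n(p')-\Delta_n(p)|$ over $|p'-p|\le\eta r$ has $L^q$ norm at most $C\eta S(r)$.*
- (c) *If $p=p_n\to\mu$, every subsequence has a further one along which $(\sqrt n\bar Y,\Delta_n(p)/S(r))$ converges to a centered normal law with covariance at least $cI$.*

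*Proof.* For (a) and (b), apply (3) with the envelopes $C/w$ and $C\eta/w$ provided by (5) and (6).

For (c), suppose first that $\mathbb E[t^{-2}]<\infty$. Then $S(r)$ converges and $\chi_p\to\theta\cot\theta$ in $L^2$. The centered vector $(\theta\cot\theta,Y)$ equals $X\theta/\sin\theta$, so its covariance is nonsingular by Assumption 1.1.

Otherwise $S(r)\to\infty$. We have $|\chi_p|\asymp1/w$ for $t\le1$, while $\mathbb E|\chi_p|$ stays bounded. Thus $\operatorname{Var}\chi_p\asymp S(r)^2$ and $\operatorname{Cov}(\chi_p,Y)=o(S(r))$. Finally $|\chi_p|\le C/r=o(\sqrt nS(r))$, so the Lindeberg–Feller theorem applies. ∎

**Lemma 9.** *Let $n^{-1/2}\le r_n\to0$. Suppose that, for some $r_0>0$ and all $r\in[r_n,r_0]$,*
$$r|G(r)|\le CR(r)\qquad\text{and}\qquad\sqrt nR(r)/S(r)\ge c\sqrt{r/r_n}.$$
*Then $\hat d/r_n$ is bounded in every $L^q$.*

*Proof.* By Lemma 7(b), there is $\delta\in(0,\frac12]$ such that $T(s,v)\ge R(r)/2$ for $|v|\le\delta r$. By (4), $\hat d\ge\arcsin r$ then requires either $|\hat v|>\delta r$ or $|\Delta_n(s,\hat v)|\ge\sqrt nR(r)/2$. By Lemmas 4 and 8(a), this has probability at most $C(r_n/r)^{q/2}$ for every $q$. Since $\hat d\le\pi$, the range $r\le r_0$ suffices. ∎

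**Theorem 10.** *Under Assumptions 1, $X$ is smeary if and only if $\tau=0$ and*
$$\limsup_{r\to0}\ \frac{\mathbb E[(t+r)^{-2}]^{1/2}+\big|\mathbb E[(t+r)^{-2}U]\big|}{r\,\mathbb E[t^{-1}(t+r)^{-2}]}=\infty.\tag{8}$$
*Otherwise $\sqrt n\hat d$ is bounded in every $L^q$. Condition (8) holds whenever $\mathbb E[t^{-2}]<\infty$.*

*Proof.* The last statement holds because the denominator then tends to $0$ by dominated convergence. The case $\tau>0$ is covered by Lemma 4, so let $\tau=0$ and put $\Lambda=S+|G|$. By Lemma 7(a) and (d), condition (8) says that $r\Lambda(r)/R(r)$ is unbounded as $r\to0$. If this ratio is bounded, Lemma 9 applies with $r_n=n^{-1/2}$.

Suppose instead that it tends to infinity along a sequence $r\to0$, and that $\mathfrak m_n$ is bounded. Fix a large $K$ and take $n=\lceil K^2/r^2\rceil$, so that $\sqrt nR/\Lambda\to0$. By Lemma 4, $|\hat v|\le r/\sqrt K$ with probability at least $1-C/K$. On this event, Lemmas 5, 7(b) and 8(b) give
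$$\frac{\sqrt n\,T_n(s,\hat v)}{\Lambda}=\frac{\sqrt n\,G^TA^{-1}\bar Y+\Delta_n(s,0)}{\Lambda}+o_P(1)+e_n,\qquad\|e_n\|_2\le C/\sqrt K .$$
By Lemma 8(c), the first term on the right converges along a subsequence to a centered normal variable. Its variance is bounded below independently of $K$. Hence, for large $K$, eventually $T_n(s,\hat v)<0$ with probability at least $1/4$. By (4), $n\mathbb E[\hat d^2]\ge K^2/4$. As $K$ is arbitrary, this is a contradiction. ∎

## 5 Exact Modulation under Rotational Symmetry

Call $X$ *rotationally symmetric* if $U$ is uniform on $\mathbb S^{k-1}$ and independent of $\theta$. Then $G=0$ and
$$A=\frac{1+(k-1)\tau}{k}\,I,\qquad\mathfrak m^\circ=\frac{k^2}{(1+(k-1)\tau)^2}.$$
Let $Z_+$ be the positive part of a standard normal variable, and put
$$\sigma^2=\mathbb E[\theta^2\cot^2\theta],\qquad B=\mathbb E[(1-\theta\cot\theta)\cot^2\theta].$$
For $1<\gamma<3$ define
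$$I_\gamma=\int_0^\infty\Big(\frac1x-\frac1{\sqrt{1+x^2}}\Big)x^{\gamma-1}dx=\frac{\Gamma(\frac\gamma2)\Gamma(\frac{3-\gamma}2)}{(\gamma-1)\sqrt\pi}.$$

**Theorem 11.** *Let $X$ satisfy Assumptions 1 and be rotationally symmetric with $\tau=0$. In (i) to (iv), suppose that $\mathbb P\{t\le x\}\sim ax^\gamma$ as $x\to0$, with $a>0$.*

- (i) *If $1<\gamma<2$, then $X$ has FSS of Type I. For $k\ge2$, $\mathfrak m_n\to k^2$. For $k=1$, $\mathfrak m_n\to1/\xi_\gamma$, where $\xi_\gamma$ is the unique zero in $(0,1)$ of ${}_2F_1(\frac\gamma2,\frac{1-\gamma}2;\frac12;\cdot)$.*
- (ii) *If $\gamma=2$, then* $\displaystyle\mathfrak m_n\sim\frac{\log n}{8aV}$.
- (iii) *If $2<\gamma<3$, then* $\displaystyle\mathfrak m_n\sim\frac1V\,\mathbb E\Big[\Big(\frac{\sigma Z_+}{\pi a\gamma I_\gamma}\Big)^{2/(\gamma-1)}\Big]\,n^{\frac{\gamma-2}{\gamma-1}}$.
- (iv) *If $\gamma=3$, then* $\displaystyle\mathfrak m_n\sim\frac{8\sigma}{3\pi aV\sqrt{2\pi}}\,\frac{\sqrt n}{\log n}$.
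- (v) *If $\mathbb E[t^{-3}]<\infty$, then* $\displaystyle\mathfrak m_n\sim\frac{2\sigma}{BV\sqrt{2\pi}}\,\sqrt n$.

*Proof.* The power law implies $\mathbb P\{t\le x\}\le Cx^\gamma$ for all $x$. Let $g$ be continuous with $|g(x)|\le C\min(x^{-1},x^{-b})$ for some $b>\gamma$. Vague convergence of the rescaled laws then gives
$$\rho^{-\gamma}\,\mathbb E[g(t/\rho)]\to a\gamma\int_0^\infty g(x)x^{\gamma-1}dx\qquad(\rho\to0).\tag{9}$$

In case (v), (7) gives $R\sim Br^2/2$. In the other cases small $t$ dominates (7), so $dR/ds\sim\pi\mathbb E[(t^2+r^2)^{-3/2}]$. Integration yields
$$R\sim\pi a\gamma I_\gamma r^{\gamma-1}\quad(\gamma<3),\qquad R\sim\tfrac32\pi a\,r^2\log(1/r)\quad(\gamma=3).$$

*Cases (ii) to (v).* Let $\sigma(r)^2$ be the variance of $\chi_p$ at $v=0$. In case (ii), (6) gives $\sigma(r)^2\sim2\pi^2a\log(1/r)$. Otherwise $\sigma(r)\to\sigma>0$. In all cases $\sigma(r)\asymp S(r)$, and $R(r)/\sigma(r)$ is regularly varying. Its index is $\beta=\gamma-1$ in (ii) to (iv) and $\beta=2$ in (v).

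Choose $r_n$ with $\sqrt nR(r_n)\sim\sigma(r_n)$. In the four cases we may take, respectively,
$$r_n^2=\frac{\log n}{4an},\qquad\Big(\frac{\sigma}{\pi a\gamma I_\gamma\sqrt n}\Big)^{2/(\gamma-1)},\qquad\frac{8\sigma}{3\pi a\sqrt n\log n},\qquad\frac{2\sigma}{B\sqrt n}.$$
Fix $x>0$ and put $r=xr_n$. Since $\sqrt nr_n\to\infty$, Lemma 4 gives $\hat v=o_P(r)$. By Lemmas 7(b) and 8(b),
$$\sqrt n\,T_n(s,\hat v)=\sqrt nR(r)+\Delta_n(s,0)+o_P(S(r)).$$
As $|\chi_p|\le C/r=o(\sqrt n\sigma(r))$, it follows that $\sqrt nT_n(s,\hat v)/\sigma(r)$ converges in law to $\mathcal N(x^\beta,1)$. By (4), $\hat d/r_n$ converges in law to $Z_+^{1/\beta}$.

Since $\beta\ge1$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\sqrt nR(r)/S(r)\ge c\sqrt{r/r_n}$ on $[r_n,r_0]$. Lemma 9 provides uniform integrability. Hence $\mathfrak m_n\sim nr_n^2\,\mathbb E[Z_+^{2/\beta}]/V$, as claimed.

*Case (i).* Here $S(r)^2\asymp r^{\gamma-2}\asymp R(r)/r$, so $\sqrt n\hat d$ is bounded in every $L^q$ by Theorem 10. Lemma 5 gives $\hat v=k\bar Y+o_P(\rho)$, where $\rho=n^{-1/2}$.

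Consider $v=\rho z$ and $y=\rho\eta$, with $(z,\eta)$ in a compact subset of $\mathbb R^k\times(0,\infty)$. By Lemma 8(a), $T_n-T=O_P(\rho^{\gamma/2})=o_P(\rho^{\gamma-1})$ uniformly. By Lemma 7(c) and (9), $\rho^{1-\gamma}T\to\pi a\gamma J$, where
$$J(z,\eta)=\int_0^\infty\Big(\frac1x-\mathbb E\big[(|xU+z|^2+\eta^2)^{-1/2}\big]\Big)x^{\gamma-1}dx .$$
This convergence is uniform, because the gradient of $\mathbb E[1/\tilde D]$ in $(v,y)$ is $O(\rho^{\gamma-2})$.

Since $J$ is homogeneous, it suffices to compute it for $|z|^2=\xi$ and $\eta^2=1-\xi$. The binomial series and $\mathbb E[U_1^{2j}]=(\frac12)_j/(\frac k2)_j$ give
$$\mathbb E\big[(1+x^2+2xz^TU)^{-1/2}\big]=\sum_{j\ge0}\frac{(\frac12)_{2j}\,\xi^j}{j!\,(\frac k2)_j}\,\frac{x^{2j}}{(1+x^2)^{2j+1/2}} .$$
The terms with $j\ge1$ are positive and lead to beta integrals. Summing these gives
$$J=I_\gamma\;{}_2F_1\big(\tfrac\gamma2,\tfrac{1-\gamma}2;\tfrac k2;\xi\big).$$
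All coefficients after the constant term are negative, so this function is strictly decreasing in $\xi$. For $k\ge2$, Gauss's formula gives its limit at $\xi=1$:
$$I_\gamma\,\frac{\Gamma(\frac k2)\Gamma(\frac{k-1}2)}{\Gamma(\frac{k-\gamma}2)\Gamma(\frac{k+\gamma-1}2)}>0 .$$
For $k=1$ the series diverges to $-\infty$ at $\xi=1$, so it has a unique zero $\xi_\gamma$.

Put $\nu=0$ for $k\ge2$ and $\nu=(1/\xi_\gamma-1)^{1/2}$ for $k=1$. Then $J$ has the sign of $\eta-\nu|z|$, and (4) yields $\hat y=\nu|\hat v|+o_P(\rho)$. Hence $\mathfrak m_n\to k^2(1+\nu^2)$. ∎

Every case occurs for every $k$. Take a symmetric law with the required tail and $\tau<0$, and mix in mass at $\mu$ until $\tau=0$. In particular, the order $\sqrt n$ in Theorem 6 is sharp.

In case (i) with $k=1$, the sample means concentrate on a double cone around the circle that carries the data. By Lemma 7(c), this cone is an equipotential surface, like the electrostatic cone of Taylor (1964).

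**Corollary 12.** *Let $k\ge2$ and let $X$ have the Fisher density proportional to $e^{\kappa\cos\theta}$ on $\mathbb S^k$, with $\kappa\geq0$. There is $\kappa_k>0$ such that the mean in $\mathbb S^m$ is unique exactly for $\kappa\ge\kappa_k$. At $\kappa=\kappa_k$ the modulation in $\mathbb S^k$ tends to $k^2$, whereas in $\mathbb S^m$*
$$\mathfrak m_n\asymp\log n\quad(k=2),\qquad\mathfrak m_n\asymp\frac{\sqrt n}{\log n}\quad(k=3),\qquad\mathfrak m_n\asymp\sqrt n\quad(k\ge4).$$

*Proof.* By symmetry, a unique mean must be one of the two poles, and exchanging them changes the sign of $\kappa$. We have $d\tau/d\kappa=\operatorname{Cov}(\theta\cot\theta,\cos\theta)>0$. Moreover, $\tau=-1/(k-1)$ at $\kappa=0$, and $\tau\to1$ as $\kappa\to\infty$. Let $\kappa_k$ be the zero of $\tau$. Apply Lemma 3, Theorem 6 and Theorem 11 with $\gamma=k$. ∎

These growth laws also appear as finite sample regimes of distributions with full support. Mixing in a fraction $\delta$ of the uniform law on $\mathbb S^m$ preserves the mean and changes $\mathbb E[\hat d^2]$ by at most $\pi^2n\delta$.

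## 6 Type II Finite Sample Smeariness

Put $L(r)=\mathbb E[t^{-1};\,t\le r]$. This monotone function is *slowly varying* if it is positive for all $r>0$ and $L(r/2)/L(r)\to1$ as $r\to0$. An example is a density $1/\log^2x$ for $t$ near $0$.

**Theorem 13.** *Under Assumptions 1, $\mathfrak m_n\to1$ if and only if $k=1$ and either $\tau>0$ or $L$ is slowly varying. In that case $X$ has FSS of Type II if $\mathbb P\{|Y_1-Y_2|\ge\pi\}>0$. Otherwise $\mathfrak m_n=1$ for all $n$.*

*Proof. Sufficiency.* Theorem 6 covers $\tau>0$. Let $k=1$, $\tau=0$ and $L$ be slowly varying. Lemma 7(a) gives $R\ge cL$. Potter's bound gives $L(2^jr)\le C2^{j/2}L(r)$ for $j\ge0$, so dominated convergence yields
$$rS(r)^2=\int\frac{rx}{(r+x)^2}\,dL(x)\le\sum_{j\in\mathbb Z}2^{1-|j|}\big(L(2^{j+1}r)-L(2^jr)\big)=o(L(r)).$$
Thus (8) fails, and $\sqrt n\hat d$ is bounded in every $L^q$.

Put $\rho=n^{-1/2}$ and fix $K,\varepsilon>0$. For $|v|\le K\rho$ and $y=\varepsilon\rho$, Lemmas 7(b) and 8(a) give $T_n\ge cL(\rho)-o_P(L(\rho))$ uniformly. By (4), $\hat y=o_P(\rho)$. Lemma 5 now gives $\mathfrak m_n\to1$.

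*Necessity.* Let $\mathfrak m_n\to1$. Since $\hat d^2\ge|\hat v|^2+\hat y^2$, Lemma 5 and Fatou's lemma give $\mathfrak m^\circ\le1$. Hence $k=1$ and $\sqrt n\hat y\to0$ in probability.

Suppose that $\tau=0$ and $L$ is not slowly varying. Then there are $\delta>0$ and a sequence $\rho\to0$ with $L(\rho)-L(\rho/2)\ge\delta L(\rho)$. For $\varepsilon\le\frac14$ and $\frac12\le|z|\le1$, put
$$\zeta=-tU/\rho,\qquad M=\rho L(\rho),\qquad\Psi(z)=\mathbb E\Big[\frac1{\sqrt{(z-\zeta)^2+\varepsilon^2}}-\frac1{|\zeta|}\Big].$$
We claim that, if $\varepsilon$ is small in terms of $\delta$, then $\Psi\ge0$ on some interval of length $\varepsilon$.

For $|\zeta|>1$, the integrand is at least $z\operatorname{sgn}(\zeta)/\zeta^2$. After rearranging and squaring, this is the inequality $z^2(2\zeta^2-z^2)\ge\varepsilon^2(\zeta+z)^2$, which holds for $\varepsilon\le\frac14$. So this range contributes at least $bz$, for some $b$ independent of $z$.

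The range $|\zeta|\le1$ contributes $\Pi(z)-M$, where
$$\Pi(z)=\mathbb E\big[((z-\zeta)^2+\varepsilon^2)^{-1/2};\,|\zeta|\le1\big]\ge0 .$$
One of the intervals $\pm[\frac12,1]$ contains $\zeta$ with probability at least $\delta M/4$. The average of $\Pi$ over that interval is at least $\frac12\delta M\log\frac1{2\varepsilon}$. Also $|\Pi'|\le\Pi/(2\varepsilon)$. For small $\varepsilon$, therefore, $\Pi\ge3M$ on a subinterval of length $\varepsilon$.

If $|b|\le2M$, then $\Psi\ge0$ on this subinterval. If $|b|>2M$, then $\Psi\ge|b|/2-M\ge0$ on whichever of $\pm[\frac12,1]$ has $bz>0$. This proves the claim. Along a subsequence, $\Psi\ge0$ on a fixed interval $I$ with center $z_0$.

Take $n=\lceil\rho^{-2}\rceil$, and let $p(z)$ be the point near $\mu$ with $v=\rho z$ and $y=\varepsilon\rho$. Lemma 7(c) gives $T=-\pi\Psi(z)/\rho+O(\rho)$ there. Thus $\sqrt nT/S(\rho)\le C_0$ on $I$. Put $W(z)=\Delta_n(p(z))/S(\rho)$. By Lemmas 5 and 8, along a further subsequence and for all small $\eta$,
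$$\liminf\,\mathbb P\{|\hat v/\rho-z_0|<\eta,\ W(z_0)<-C_0-1\}\ge c\eta,$$
$$\mathbb P\Big\{\sup_{|z-z_0|\le\eta}|W(z)-W(z_0)|>1\Big\}\le C\eta^2 .$$
Choose $\eta$ with $c\eta>C\eta^2$. Then $T_n<0$ at $p(\hat v/\rho)$ with probability bounded away from zero. By (4), the same holds for the event $\hat y>\varepsilon\rho$. This contradicts $\sqrt n\hat y\to0$.

*The type.* If $|Y_1-Y_2|<\pi$ almost surely, every sample lies in a ball of radius less than $\pi/2$. Its mean is the only critical point of $F_n$ in that ball (Afsari, 2011), namely $\exp_\mu\bar Y$. Hence $\mathfrak m_n=1$.

Otherwise consider $n=2$. If $|Y_1-Y_2|<\pi$, then $\hat d=|\bar Y|$. If $|Y_1-Y_2|>\pi$, then $\hat d=\pi-|\bar Y|>|\bar Y|$. If $|Y_1-Y_2|=\pi$, then $\hat\mu_2$ is uniform on a great $\mathbb S^{m-1}$ whose unique point nearest to $\mu$ is $\exp_\mu\bar Y$. Hence $\mathfrak m_2>1$. ∎

**Corollary 14.** *For every $m\ge2$ and $K>1$, there is a distribution on $\mathbb S^m$ with FSS of Type II and $\sup_n\mathfrak m_n>K$.*

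*Proof.* Let $X$ be uniform on a great circle arc of half length $\alpha$, and let $\alpha^*\in(\pi/2,\pi)$ solve $\int_0^{\alpha^*}\theta\cot\theta\,d\theta=0$. For $\pi/2<\alpha<\alpha^*$, Lemma 3 and Theorem 13 give Type II. At $\alpha^*$, Theorem 11(v) gives $\mathfrak m_n\to\infty$. For fixed $n$, $\mathfrak m_n$ is continuous in $\alpha\le\alpha^*$, because the laws are continuous in total variation. Take $\alpha$ close to $\alpha^*$. ∎

The volume hypothesis in the conjecture of Eltzner et al. (2021) therefore cannot be dropped.

We have not determined exact rates without rotational symmetry. Balancing $R$ against $G^T\hat v$ in Lemma 7(b) suggests that they can differ from those of Theorem 11.

**Conjecture 15.** *Let $k=1$, $\tau=0$ and $\mathbb P\{t\le x\}\sim ax^2$, and suppose that all mass near the antipode lies on one side of it. Then $\mathfrak m_n\sim\frac18\log^2n$, for every $a>0$.*
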